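\documentclass[letterpaper,11pt]{article}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{noitemsep,leftmargin=*}
\newtheorem{assum}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\teps}{\widetilde\epsilon}
\DeclareMathOperator{\Cor}{Cor}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{Learning Linear Systems without Moments or Stability:\\
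Minimax Rates from a Single Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every controllable linear system driven by Gaussian inputs can be identified from a single trajectory, with no assumption on its spectrum and none on the noise beyond independence from the inputs. For a $d$-dimensional system that is controllable in $k$ steps, our estimator has error $\bigO(\sigma\sqrt{k(d+\log(1/\delta))/T})$ with probability $1-\delta$. Here $T$ is the number of samples, $\sigma$ is a quantile width of the realized noise, and the constant measures the effort needed to steer the system. The noise may have no finite moment, may be biased, dependent or nonstationary, and may be arbitrarily large $99\%$ of the time. The system may be explosive. A matching lower bound holds already for stable systems with Gaussian noise. We also give a polynomial-time estimator whose error is $\widetilde{\bigO}(T^{-1/2})$ for every controllable system and every i.i.d.\ noise law. The results apply to autoregressive models with exogenous inputs and to certainty-equivalent control.
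\end{abstract}

\section{Introduction}

A model-based controller depends on a model that must often be learned from one experiment. For linear systems, the finite-sample theory of this problem is well developed \citep{simchowitz18,faradonbeh18,sarkar19,tsiamis23}. Its benchmark is the error $\sqrt{(d+\log(1/\delta))/T}$ of regression with independent Gaussian data, where $d$ is the dimension, $T$ the sample size and $\delta$ the failure probability. Guarantees near this benchmark usually rest on two hypotheses: the noise has light tails, and the spectrum of the system is restricted.

\citet{yang26} asked whether model-based control survives when the first hypothesis is dropped. They proved that ordinary least squares (OLS) has error $\widetilde{\bigO}(T^{-1/2+1/p})$ for exponentially stable systems and i.i.d.\ zero-mean noise with $p>2$ moments, with constants polynomial in $1/\delta$. They left open whether the factor $T^{1/p}$ is real, what the lower bound is, and what can be done for marginally stable systems or for $p\le2$.

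OLS cannot do without either kind of hypothesis. It fails to converge in their experiment with Gaussian inputs and Cauchy noise. It is also inconsistent for explosive systems as simple as $z_t=1.1z_{t-1}+e_t$ in the plane, even with Gaussian noise \citep{nielsen08,phillips13,sarkar19}. We therefore ask:
\emph{Does system identification need assumptions on the tails and the spectrum, or does only least squares need them?}

\paragraph{Contributions}
When the system is excited by Gaussian inputs, neither assumption is needed. We allow any transition matrix, any initial state, and any noise sequence that is independent of the inputs.

Theorem~\ref{thm:main} gives an estimator that attains the Gaussian benchmark, with no logarithmic loss, for every controllable system. The role of the standard deviation is played by the length of the shortest interval that holds half of the noise values, in the worst direction. One half can be replaced by any fraction, and the other values do not enter the bound. The estimator is told nothing about the noise. Theorem~\ref{thm:lower} is a matching lower bound for stable systems with Gaussian noise. \emph{In the minimax sense, heavy tails and instability together cost only a constant factor.}

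This estimator solves a nonconvex problem. Theorem~\ref{thm:fast} gives a second one that runs in polynomial time and keeps the rate $\widetilde{\bigO}(T^{-1/2})$, at the price of a larger dimension factor and a higher quantile of the noise. We know of no earlier result that gives even consistency for all controllable systems under all i.i.d.\ noise laws.

The proofs use neither mixing nor martingales. Some input sequences take the state from the origin back to the origin, and we call them round trips. The component of a Gaussian input along the round trips of one time window has no effect outside that window. After conditioning on everything else, different windows are therefore exactly independent, whatever the system and the noise. The polynomial-time estimator also needs a uniform version of Bussgang's theorem for unstable systems, which we prove in the frequency domain.

\paragraph{Related Work}
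The closest finite-sample results are those of \citet{simchowitz19} and \citet{bakshi23}. Both use random inputs and treat partial observation, and both require spectral radius at most one. The first allows non-stochastic noise if it is bounded. The second allows independent zero-mean noise of finite variance. Bounds for OLS on explosive systems require regularity, meaning that each explosive eigenvalue has geometric multiplicity one \citep{faradonbeh18,sarkar19}. \citet{chen21} identify unstable systems under bounded noise by applying exponentially large inputs. \citet{kim26} allow attacks that depend on the past, provided they are sub-Gaussian and occur with probability below one half. \citet{ruwan26} treat corrupted observations of a stable Gaussian system. For stationary scalar autoregressions with infinite variance there is an asymptotic theory \citep{ling05}. For regression without dynamics, \citet{dorsi21} show that a small fraction of bounded errors suffices.

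Several ingredients are borrowed. Correlating residuals with a random input in order to tolerate arbitrary noise appears in \citet{granichin04} and \citet{campi10}. Our objective is a version of least median of squares \citep{rousseeuw84}. Instruments taken from the future were used for explosive systems by \citet{phillips13}. Creating independence in a Markov process by conditioning on a subset of times goes back to \citet{ogawara51} and \citet{besag74}, and \citet{dufour00} use it without stationarity. Our variant conditions on part of the input, which leaves the noise unrestricted. The second estimator uses the identity of \citet{bussgang52}, the reweighting of \citet{cohen15}, and a Gaussian change of variables as in \citet{ramer74}.

The following list compares the settings, with $\Delta$ denoting the estimation error.
\begin{itemize}
\item \citet{sarkar19}: OLS; regular systems; sub-Gaussian noise; $\Delta=\widetilde{\bigO}(T^{-1/2})$.
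\item \citet{simchowitz19}: prefiltered OLS; Gaussian inputs; marginally stable systems; bounded or sub-Gaussian noise; $\Delta=\widetilde{\bigO}(T^{-1/2})$.
\item \citet{bakshi23}: method of moments; random inputs; marginally stable systems; finite variance; polynomial sample size.
\item \citet{kanakeri25}: robust OLS; many trajectories; four moments.
\item \citet{yang26}: OLS; stable systems; $p>2$ moments; $\Delta=\widetilde{\bigO}(T^{-1/2+1/p})$.
\item \textbf{This work}: Gaussian inputs; any spectrum; any noise independent of the inputs; $\Delta=\bigO(\sqrt{(d+\log(1/\delta))/T})$ at a fixed controllability horizon.
\end{itemize}

\paragraph{Organization}
Section~\ref{sec:setting} defines the model and the estimator, and Section~\ref{sec:unifying} states the lemma behind both upper bounds. Section~\ref{sec:bounds} contains the three theorems. Section~\ref{sec:arx} treats ARX models and control, and Section~\ref{sec:conclusion} lists open problems. The proofs are in Appendices~\ref{app:lemma}--\ref{app:fast}.

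\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $M^+$ for the pseudoinverse, and $(x,y)$ for stacked column vectors. The length of an interval $I$ is $|I|$. The letters $C$ and $c$ denote positive universal constants that may change from line to line. Numbered constants are universal and fixed. The notation $\widetilde{\bigO}$ suppresses logarithms.

\section{Problem Formulation}\label{sec:setting}

We observe the states $z_0,\dots,z_T\in\R^d$ and the inputs $u_1,\dots,u_T\in\R^m$, with $m\le d$, of the system
\begin{equation}\label{eq:sys}
z_t=\Theta z_{t-1}+\Psi u_t+e_t,\qquad t=1,\dots,T.
\end{equation}
The matrix $\Psi$ is known, the noise $e_t$ is unobserved, and the goal is to estimate $\Theta\in\R^{d\times d}$.

The estimator has two parameters, an integer horizon $k\ge1$ and a failure probability $\delta\in(0,1)$. Let
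\begin{equation}\label{eq:eps}
\epsilon=C_0\sqrt{\frac{k(d+\log(1/\delta))}{T}},
\end{equation}
where $C_0\ge2$ is a sufficiently large universal constant. We assume $\epsilon\le1/2$ throughout. Let $\cT=\{k+1,\dots,T-k+1\}$, which has $n=T-2k+1\ge T/2$ elements. For $t\in\cT$, the window of inputs around $t$ is
\[
U_t=(u_{t-k},\dots,u_{t+k-1})\in\R^{2km}.
\]
For a sequence $x=(x_t)_{t\in\cT}$ in $\R^d$ and $\alpha\in(0,1]$, define
\begin{align*}
s_\alpha(x)&=\max_{\|v\|=1}\ \min\bigl\{|I|:\ I\text{ is a closed interval and }\#\{t\in\cT:\ip{v}{x_t}\in I\}\ge\alpha n\bigr\},\\
s(x)&=\min_{2\epsilon\le\alpha\le1}\frac{s_\alpha(x)}{\alpha},\qquad\qquad
\Cor(x)=\sup_{v\in\R^d,\ b\in\R}\Bigl\|\frac1n\sum_{t\in\cT}\one\{\ip{v}{x_t}>b\}\,U_t\Bigr\|.
\end{align*}
We call $s(x)$ the \emph{spread} of $x$. The residuals of a candidate $\Theta'$ are $e_t(\Theta')=z_t-\Psi u_t-\Theta'z_{t-1}$. Among the candidates whose residuals look independent of the nearby inputs, we choose one with the least spread:
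\begin{equation}\label{eq:est}
\widehat\Theta\in\arg\min_{\Theta'}\ s\bigl(e(\Theta')\bigr)\quad\text{subject to}\quad\Cor\bigl(e(\Theta')\bigr)\le\epsilon.
\end{equation}

\paragraph{Scope of the Formulation}
Knowing $\Psi$ is no restriction, since an unknown input matrix becomes a block of $\Theta$ when the input is appended to the state (Section~\ref{sec:arx}). A plant under a fixed linear feedback, stabilizing or not, has the form \eqref{eq:sys} with $u_t$ the added dither. Sensor noise is also covered: the measurements $z_t+v_t$ satisfy \eqref{eq:sys} with noise $e_t+v_t-\Theta v_{t-1}$.

\section{Unifying Lemma for Arbitrary Systems and Noise}\label{sec:unifying}

Let $\cC_j=[\Theta^{j-1}\Psi\ \cdots\ \Theta\Psi\ \ \Psi]$ be the $j$-step controllability matrix.

\begin{assum}[\textbf{Gaussian inputs}]\label{as:input}
The inputs are i.i.d.\ $\mathcal N(0,I_m)$ and independent of $(z_0,e_1,\dots,e_T)$.
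\end{assum}

\begin{assum}[\textbf{Controllability}]\label{as:ctrb}
There is $\beta>0$ with $\cC_k\cC_k^\top\succeq\beta^2I$. We write $\kappa=(1+\|\Theta^k\|)/\beta$.
\end{assum}

Some form of each assumption is necessary. If the noise could depend freely on past inputs, any $\Theta'$ would explain the data, with noise $e(\Theta')$. If the system is not controllable and $z_0$ and the noise vanish, the data do not determine $\Theta$. Every controllable system satisfies Assumption~\ref{as:ctrb} with $k=d$.

A \emph{round trip} is an input sequence $g\in\ker\cC_{2k}$. Applied from the origin without noise, it brings the state back to the origin after $2k$ steps. Let $\Pi$ be the orthogonal projector onto $\ker\cC_{2k}$ and set
\[
L=[\cC_k\ \ 0]\,\Pi\in\R^{d\times2km}.
\]
For a round trip $g$, the vector $Lg$ is the state at the halfway point. Under Assumption~\ref{as:ctrb}, each $x\in\R^d$ is the halfway point of the round trip $g=(\cC_k^+x,-\cC_k^+\Theta^kx)$, and $\|g\|\le\kappa\|x\|$. Hence
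\begin{equation}\label{eq:kappa}
\|M\|\le\kappa\|ML\|\qquad\text{for every }M\in\R^{d\times d}.
\end{equation}
Let $P$ be the orthogonal projector onto the range of $L^\top$. This range consists of round trips and has dimension at most $d$.

Put $Z_t=(z_t-\Psi u_t,\ z_{t-1})\in\R^{2d}$ and $J=[\Theta^\top\ \ I]$. For $\theta=(\theta^{(1)},\theta^{(2)})\in\R^{2d}$ we have
\begin{equation}\label{eq:split}
\ip{\theta}{Z_t}=\ip{\theta^{(1)}}{e_t}+\ip{J\theta}{z_{t-1}}.
\end{equation}
A \emph{sigmoid} is the distribution function $\psi$ of a probability density $\psi'\le1$ whose superlevel sets are intervals. For a given sigmoid, define the observable quantities
\[
F(\theta)=\frac1n\sum_{t\in\cT}\psi(\ip{\theta}{Z_t})\,U_t,\qquad p(\theta)=\frac1n\sum_{t\in\cT}\psi'(\ip{\theta}{Z_t}).
\]

\begin{lem}\label{lem:main}
Under Assumption~\ref{as:input}, with probability at least $1-\delta$, we have $\Cor(e)\le\epsilon$, and for all sigmoids and all $\theta\in\R^{2d}$ the vector $g_\theta=L^\top J\theta$ satisfies
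\begin{align}
\|PF(\theta)-p(\theta)g_\theta\|&\le\epsilon\,(1+\|g_\theta\|),\label{eq:lem-a}\\
(p(\theta)-\epsilon)\,\|g_\theta\|&\le1.\label{eq:lem-b}
\end{align}
\end{lem}

For $\theta=(v,-\Theta'^\top v)$, the sequence $\ip{\theta}{Z_t}$ is the residual of $\Theta'$ in direction $v$, and $g_\theta=L^\top(\Theta-\Theta')^\top v$ is its error. So \eqref{eq:lem-a} says that the residuals of a wrong model cannot be both concentrated ($p$ large) and uncorrelated with the inputs ($F$ small).

The windows include future inputs for a reason. If $\Theta=1.1I$, $\Psi=I$ and $\phi$ is orthogonal to $z_T$, then $\ip{\phi}{z_{t-1}}=-\sum_{j=t}^T1.1^{t-j-1}\ip{\phi}{u_j+e_j}$. In this data-dependent direction the state is driven by later inputs, and a test against past inputs would miss an error.

The proof, given in Appendix~\ref{app:lemma}, splits $\cT$ into $2k$ classes with disjoint windows. Within one class we condition on everything except the vectors $PU_t$. The $Z_t$ then become independent Gaussian vectors. Their means may be enormous, but the uniform law of large numbers for halfspaces does not depend on the means.

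\section{Sample Complexity Bounds without Moments or Stability}\label{sec:bounds}

\paragraph{Main Result}
The first theorem makes no assumption on the size or the distribution of the noise.

\begin{thm}[Sample Complexity for Arbitrary Noise]\label{thm:main}
Suppose that Assumption~\ref{as:input} holds. With probability at least $1-\delta$, the true $\Theta$ is feasible in \eqref{eq:est}, and every feasible $\Theta'$ satisfies
\begin{equation}\label{eq:weighted}
\|(\Theta'-\Theta)L\|\le4\epsilon\,s\bigl(e(\Theta')\bigr).
\end{equation}
If Assumption~\ref{as:ctrb} also holds, then on the same event the minimum in \eqref{eq:est} is attained, and every minimizer satisfies
\begin{equation}\label{eq:main}
\|\widehat\Theta-\Theta\|\le4C_0\,\kappa\,\frac{s_\alpha(e)}{\alpha}\sqrt{\frac{k(d+\log(1/\delta))}{T}}\qquad\text{for all }\alpha\in[2\epsilon,1].
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:main}. The only burn-in condition is $\alpha\ge2\epsilon$, that is, $T\ge4C_0^2k(d+\log(1/\delta))/\alpha^2$. For example, if $\|e_t\|\le\sigma$ at one percent of the times in $\cT$, then $s_{0.01}(e)\le2\sigma$, whatever happens at the other times. If the noise vanishes at one percent of the times, then after the burn-in $\widehat\Theta=\Theta$ exactly.

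\begin{cor}[I.i.d.\ Noise]\label{cor:iid}
Suppose that Assumptions~\ref{as:input} and~\ref{as:ctrb} hold, $\epsilon\le1/4$, and the $e_t$ are i.i.d. Let $\sigma$ be such that, for each unit vector $v$, some interval of length $\sigma$ contains $\ip{v}{e_1}$ with probability at least $3/4$. Then $\|\widehat\Theta-\Theta\|\le8\kappa\sigma\epsilon$ with probability at least $1-2\delta$.
\end{cor}

Every law on $\R^d$ has a finite $\sigma$. If the covariance is at most $\sigma_0^2I$, Chebyshev's inequality gives $\sigma=4\sigma_0$. The standard rotation-invariant Cauchy law admits $\sigma=6$.

\paragraph{Lower Bound}
The next theorem shows that the bound $4\epsilon s_\alpha(e)/\alpha$ obtained from \eqref{eq:weighted} is optimal in the noise level and in each of $\alpha,k,d,\delta$ and $T$.

\begin{thm}[Minimax Lower Bound]\label{thm:lower}
Let $d\ge3$, $\delta\le1/8$, $\sigma>0$ and $\epsilon\le\min(1/4,1/\sigma)$. Let $\Psi=I$ and $z_0=0$, with inputs as in Assumption~\ref{as:input}. For every estimator $\check\Theta$ there are an exponentially stable $\Theta$ and a stationary Gaussian noise such that, with probability at least $\delta$,
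\[
\max_{0<\alpha\le1/2}\frac{s_\alpha(e)}{\alpha}\le32\sigma\qquad\text{and}\qquad\|(\check\Theta-\Theta)L\|\ge c\,\sigma\epsilon.
\]
For $k=1$ the noise is i.i.d., $\kappa\le2$ and $\|L\|\le1$, so that also $\|\check\Theta-\Theta\|\ge c\sigma\epsilon$.
\end{thm}

The proof is in Appendix~\ref{app:lower}. The statement is minimax. Particular systems, such as regular explosive ones, can be learned much faster.

\paragraph{A Polynomial-Time Estimator}
We do not know how to solve \eqref{eq:est} in polynomial time. The following procedure needs only linear algebra. It uses a ridge parameter $\varrho>0$, the sigmoid with density $\psi'(x)=\max(4-|x|,0)/16$, and
\[
\teps=C_1\,d\,\sqrt{\frac{k(d\log T+\log(1/\delta))}{T}},
\]
where $C_1$ is a sufficiently large universal constant.
\begin{enumerate}
\item \emph{Whiten.} Start with weights $a_t=1$ and let $S=\varrho^2I+\frac1n\sum_{t\in\cT}a_tZ_tZ_t^\top$. While some $t$ has $a_tZ_t^\top S^{-1}Z_t>16d$, halve $a_t$ and update $S$. Then choose a square matrix $W$ with $WSW^\top=I$, and call its rows $\theta_1^\top,\dots,\theta_{2d}^\top$.
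\item \emph{Clip and correlate.} Let $\widehat H$ be the matrix with rows $F(\theta_i)^\top/p(\theta_i)$.
\item \emph{Solve.} Let $\widetilde\Theta$ minimize $\bigl\|[I\ \ {-\Theta'}]\,W^{-1}\,[\widehat H\ \ \teps I]\bigr\|_F$ over $\Theta'$.
\end{enumerate}
The guarantee involves a trimmed noise level. Let $\bar s(e)^2$ be the maximum over unit vectors $v$ of $\frac1n\sum_{t\in\cT}\ip{v}{e_t}^2$, where the $\lfloor n/(32d)\rfloor$ largest terms of the sum are omitted.

\begin{thm}[Sample Complexity in Polynomial Time]\label{thm:fast}
The procedure uses a number of arithmetic operations that is polynomial in $T$, $d$ and $\log(2+\max_t\|Z_t\|/\varrho)$. If Assumption~\ref{as:input} holds and $\teps\le1$, then with probability at least $1-2\delta$,
\[
\|(\widetilde\Theta-\Theta)L\|\le6\teps\,\bigl(\bar s(e)+\varrho(1+\|\Theta\|)\bigr).
\]
Under Assumption~\ref{as:ctrb}, the error $\|\widetilde\Theta-\Theta\|$ is at most $\kappa$ times the right side.
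\end{thm}

The proof is in Appendix~\ref{app:fast}. One may take $\varrho=2^{-T}$, which makes the last term negligible.

\begin{cor}[I.i.d.\ Noise in Polynomial Time]\label{cor:fast}
Suppose that $\teps\le1$ and the $e_t$ are i.i.d. Let $\tau$ satisfy $\Prob[|\ip{v}{e_1}|>\tau]\le1/(64d)$ for all unit vectors $v$. Then, with probability at least $1-\delta$,
\[
\bar s(e)^2\le\sup_{\|v\|=1}\E\min\bigl(\ip{v}{e_1}^2,\tau^2\bigr)+\frac{\tau^2}{64d}.
\]
\end{cor}

The right side is finite for every law, so $\widetilde\Theta$ converges at the rate $\sqrt{\log T/T}$ for every controllable system and every i.i.d.\ noise. If $\E e_1e_1^\top\preceq\sigma_0^2I$, the choice $\tau=8\sigma_0\sqrt d$ gives $\bar s(e)\le\sqrt2\sigma_0$. For the Cauchy law above, $\bar s(e)\le C\sqrt d$.

\begin{remark}
Our theorems do not contain those of \citet{yang26}. Theirs concern OLS, and they cover systems that are excited by the noise alone. We change the estimator and rely on observed Gaussian inputs, as in their experiments.
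\end{remark}

\section{Special Case: ARX Models and Control}\label{sec:arx}

Consider the autoregressive model with exogenous inputs (ARX)
\begin{equation}\label{eq:arx}
y_t=\sum_{i=1}^q(A_iy_{t-i}+B_iu_{t-i})+w_t,\qquad y_t\in\R^{d_y},\quad u_t\in\R^{d_u}.
\end{equation}
With $z_t=(y_t,\dots,y_{t-q+1},u_t,\dots,u_{t-q+1})$ it takes the form \eqref{eq:sys}. Here $d=q(d_y+d_u)$, the first block row of $\Theta$ is $[A_1\cdots A_q\ B_1\cdots B_q]$, and the known matrix $\Psi$ places $u_t$ in its slot. The noise is $e_t=(w_t,0)$, so $s_\alpha(e)=s_\alpha(w)$ and $\bar s(e)=\bar s(w)$. Theorem~\ref{thm:fast} therefore applies as stated, and Theorem~\ref{thm:main} reads as follows.

\begin{cor}\label{cor:arx}
Suppose that the inputs of \eqref{eq:arx} are i.i.d.\ standard Gaussian and independent of the noise and the initial conditions, and that $(\Theta,\Psi)$ satisfies Assumption~\ref{as:ctrb}. With probability at least $1-\delta$, for all $\alpha\in[2\epsilon,1]$, the first block row of $\widehat\Theta$ estimates $[A_1\cdots A_q\ B_1\cdots B_q]$ with error at most
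\[
4C_0\,\kappa\,\frac{s_\alpha(w)}{\alpha}\sqrt{\frac{k\bigl(q(d_y+d_u)+\log(1/\delta)\bigr)}{T}}.
\]
\end{cor}

For $q=1$ the model is $y_t=Ay_{t-1}+Bu_{t-1}+w_t$, and Assumption~\ref{as:ctrb} says that $(A,B)$ is controllable in $k-1$ steps.

\begin{remark}[Model-based control]
Let $q=1$ and fix positive definite state and input costs. For a stabilizing gain $K$, let $y^\top\mathsf P_Ky$ be the total quadratic cost of recovering from a shock $y$, and let $\mathsf P_\star\preceq\mathsf P_K$ be the optimal cost matrix. There are $\Delta_0,\Lambda>0$, depending on $(A,B)$ and the costs, with the following property \citep{mania19}. If a model has error $\Delta\le\Delta_0$, its optimal gain $\widehat K$ stabilizes the true system and $\tr(\mathsf P_{\widehat K}-\mathsf P_\star)\le\Lambda\Delta^2$. By Corollary~\ref{cor:iid}, one experiment thus gives a stabilizing controller with excess cost $\bigO((d+\log(1/\delta))/T)$ per unit shock, for every controllable plant and every i.i.d.\ noise law.
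\end{remark}

\begin{remark}[Partial observation]
Suppose that $y_t$ is a noisy linear measurement of a hidden state of dimension at most $q$. By the Cayley--Hamilton theorem, after $q$ steps $y_t$ satisfies \eqref{eq:arx} with $w_t$ a moving average of the process and sensor noise. Assumption~\ref{as:ctrb} may fail. For $k\ge d$, however, the range of $\cC_k$ is invariant under $\Theta$, so the round trip used for \eqref{eq:kappa} exists for every $x$ in that range. Thus \eqref{eq:weighted} controls $(\widehat\Theta-\Theta)\Theta^i\Psi$ for all $i$. Restrict \eqref{eq:est} to a closed ball known to contain $\Theta$. The identity $\widehat\Theta^j\Psi-\Theta^j\Psi=\sum_{i<j}\widehat\Theta^{j-1-i}(\widehat\Theta-\Theta)\Theta^i\Psi$ then shows that each Markov parameter is recovered with error $\bigO(\epsilon\,s(w))$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

A controllable linear system with Gaussian inputs can be identified from one trajectory at the Gaussian minimax rate, whatever its spectrum and whatever the noise, provided the noise is independent of the inputs. Up to a logarithm, the rate in $T$ is also attainable in polynomial time. For input-driven systems, this removes the factor $T^{1/p}$, the stability assumption and the condition $p>2$ of \citet{yang26}, and it supplies the lower bound.

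Two questions remain. The polynomial-time estimator loses a factor $d\sqrt{\log T}$ and discards only a fraction of order $1/d$ of the noise values. We do not know whether either loss is needed. Also, both upper bounds use the Gaussian law of the inputs, and it would be useful to have the same results for binary inputs.

\begin{thebibliography}{99}\small
\bibitem[Bakshi et~al.(2023)]{bakshi23} A.~Bakshi, A.~Liu, A.~Moitra, and M.~Yau. A new approach to learning linear dynamical systems. In \emph{STOC}, 2023.
\bibitem[Besag(1974)]{besag74} J.~Besag. Spatial interaction and the statistical analysis of lattice systems. \emph{J. R. Stat. Soc. B}, 36, 1974.
\bibitem[Bussgang(1952)]{bussgang52} J.~J. Bussgang. Crosscorrelation functions of amplitude-distorted Gaussian signals. Technical Report 216, MIT Research Laboratory of Electronics, 1952.
\bibitem[Campi and Weyer(2010)]{campi10} M.~C. Campi and E.~Weyer. Non-asymptotic confidence sets for the parameters of linear transfer functions. \emph{IEEE Trans. Automat. Control}, 55, 2010.
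\bibitem[Chen and Hazan(2021)]{chen21} X.~Chen and E.~Hazan. Black-box control for linear dynamical systems. In \emph{COLT}, 2021.
\bibitem[Cohen et~al.(2015)]{cohen15} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.
\bibitem[d'Orsi et~al.(2021)]{dorsi21} T.~d'Orsi, G.~Novikov, and D.~Steurer. Consistent regression when oblivious outliers overwhelm. In \emph{ICML}, 2021.
\bibitem[Dufour and Torr\`es(2000)]{dufour00} J.-M. Dufour and O.~Torr\`es. Markovian processes, two-sided autoregressions and finite-sample inference for stationary and nonstationary autoregressive processes. \emph{J. Econometrics}, 99:255--289, 2000.
\bibitem[Faradonbeh et~al.(2018)]{faradonbeh18} M.~K.~S. Faradonbeh, A.~Tewari, and G.~Michailidis. Finite time identification in unstable linear systems. \emph{Automatica}, 96, 2018.
\bibitem[Granichin(2004)]{granichin04} O.~Granichin. Linear regression and filtering under nonstandard assumptions (arbitrary noise). \emph{IEEE Trans. Automat. Control}, 49, 2004.
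\bibitem[Kanakeri and Mitra(2025)]{kanakeri25} V.~Kanakeri and A.~Mitra. Outlier-robust linear system identification under heavy-tailed noise. In \emph{L4DC}, 2025.
\bibitem[Kim and Lavaei(2026)]{kim26} J.~Kim and J.~Lavaei. Huber-based robust system identification with near-optimal guarantees across independent and adversarial regimes. arXiv:2603.27586, 2026.
\bibitem[Ling(2005)]{ling05} S.~Ling. Self-weighted least absolute deviation estimation for infinite variance autoregressive models. \emph{J. R. Stat. Soc. B}, 67, 2005.
\bibitem[Mania et~al.(2019)]{mania19} H.~Mania, S.~Tu, and B.~Recht. Certainty equivalence is efficient for linear quadratic control. In \emph{NeurIPS}, 2019.
\bibitem[Nielsen(2008)]{nielsen08} B.~Nielsen. Singular vector autoregressions with deterministic terms: Strong consistency and lag order determination. Working paper, University of Oxford, 2008.
\bibitem[Ogawara(1951)]{ogawara51} M.~Ogawara. A note on the test of serial correlation coefficients. \emph{Ann. Math. Statist.}, 22, 1951.
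\bibitem[Phillips and Magdalinos(2013)]{phillips13} P.~C.~B. Phillips and T.~Magdalinos. Inconsistent VAR regression with common explosive roots. \emph{Econometric Theory}, 29:808--837, 2013.
\bibitem[Ramer(1974)]{ramer74} R.~Ramer. On nonlinear transformations of Gaussian measures. \emph{J. Funct. Anal.}, 15, 1974.
\bibitem[Rousseeuw(1984)]{rousseeuw84} P.~J. Rousseeuw. Least median of squares regression. \emph{J. Amer. Statist. Assoc.}, 79, 1984.
\bibitem[Ruwanpathirana and Tyagi(2026)]{ruwan26} A.~K. Ruwanpathirana and H.~Tyagi. RobustLDS: Learning linear dynamical systems under adversarial corruptions. arXiv:2610.11906, 2026.
\bibitem[Sarkar and Rakhlin(2019)]{sarkar19} T.~Sarkar and A.~Rakhlin. Near optimal finite time identification of arbitrary linear dynamical systems. In \emph{ICML}, 2019.
\bibitem[Simchowitz et~al.(2018)]{simchowitz18} M.~Simchowitz, H.~Mania, S.~Tu, M.~I. Jordan, and B.~Recht. Learning without mixing: Towards a sharp analysis of linear system identification. In \emph{COLT}, 2018.
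\bibitem[Simchowitz et~al.(2019)]{simchowitz19} M.~Simchowitz, R.~Boczar, and B.~Recht. Learning linear dynamical systems with semi-parametric least squares. In \emph{COLT}, 2019.
\bibitem[Tsiamis et~al.(2023)]{tsiamis23} A.~Tsiamis, I.~Ziemann, N.~Matni, and G.~J. Pappas. Statistical learning theory for control: A finite-sample perspective. \emph{IEEE Control Systems Magazine}, 43, 2023.
\bibitem[Vershynin(2018)]{vershynin18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Yang and Shin(2026)]{yang26} X.~Yang and S.~Shin. Learning linear systems under heavy-tailed noise: A non-asymptotic analysis from a single trajectory. arXiv:2610.00637, 2026.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:main}}\label{app:lemma}

By Assumption~\ref{as:input}, we may condition on $z_0$ and the noise and treat them as deterministic. We do so here and in the proof of Lemma~\ref{lem:buss}. All suprema over open halfspaces can be restricted to rational parameters, so they are measurable.

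\subsection{A uniform law for halfspaces}

\begin{prop}\label{prop:vc}
Let $(X_j,\xi_j)$, $j=1,\dots,N$, be independent pairs with $X_j\in\R^D$. Suppose either that all $\xi_j=1$, or that each $\xi_j$ is standard Gaussian in a fixed Euclidean space of dimension at most $D$. Then for $\nu\ge2$, with $\mathcal H$ ranging over open halfspaces,
\[
\biggl\|\,\sup_{\mathcal H}\Bigl\|\sum_{j=1}^N\bigl(\one\{X_j\in\mathcal H\}\xi_j-\E[\one\{X_j\in\mathcal H\}\xi_j]\bigr)\Bigr\|\,\biggr\|_{L^\nu}\le C\sqrt{N(D+\nu)}.
\]
\end{prop}

\begin{proof}
Replacing $\nu$ by $\nu+D$, we may assume $\nu\ge D$. The unit sphere has a $1/2$-net with at most $5^D$ points. At the cost of a factor $2\cdot5^{D/\nu}\le10$, we may therefore replace $\xi_j$ by $\gamma_j=\ip{g}{\xi_j}$ for a fixed unit vector $g$. By symmetrization, it suffices to bound the $L^\nu$ norm of
\[
Y=\sup_{\mathcal H}\Bigl|\sum_j\varepsilon_j\gamma_j\one\{X_j\in\mathcal H\}\Bigr|,
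\]
where the $\varepsilon_j$ are independent random signs.

Condition on the pairs. Halfspaces have VC dimension $D+1$. Hence, for $0<\lambda<1$, the vectors $(\gamma_j\one\{X_j\in\mathcal H\})_j$ can be covered by $(2/\lambda)^{CD}$ balls of radius $\lambda\|\gamma\|$. This is Theorem~8.3.18 of \citet{vershynin18} for the measure with masses $\gamma_j^2/\|\gamma\|^2$. The tail form of Dudley's inequality \citep[Theorem~8.1.6]{vershynin18} now bounds the conditional $L^\nu$ norm of $Y$ by $C\sqrt\nu\|\gamma\|$. Also $Y\le\sqrt N\|\gamma\|$ by Cauchy--Schwarz. The $L^\nu$ norm of $\|\gamma\|$ is at most $C(\sqrt N+\sqrt\nu)$, and $\min(\sqrt\nu,\sqrt N)(\sqrt N+\sqrt\nu)\le2\sqrt{N\nu}$.
\end{proof}

\subsection{Independence through round trips}

For $i=1,\dots,2k$ let $\cT_i=\{t\in\cT:t\equiv i\bmod2k\}$. The windows $U_t$ with $t\in\cT_i$ involve disjoint inputs. Let $\xi_t=PU_t$. Let $\cF_i$ be generated by the vectors $(I-P)U_t$ for $t\in\cT_i$, together with the inputs outside these windows. Orthogonal components of a standard Gaussian vector are independent. So the $\xi_t$ with $t\in\cT_i$ are i.i.d.\ standard Gaussian in the range of $P$, and they are independent of $\cF_i$.

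By linearity, the trajectory is an $\cF_i$-measurable trajectory plus the sum over $t\in\cT_i$ of the noiseless responses to $\xi_t$. Since $\xi_t$ is a round trip, its response vanishes before time $t-k$ and from time $t+k-1$ on. At time $t-1$ the response equals $L\xi_t$. Therefore
\begin{equation}\label{eq:indep}
z_{t-1}=c_t+L\xi_t\qquad(t\in\cT_i),
\end{equation}
with $c_t$ measurable with respect to $\cF_i$. By \eqref{eq:split}, given $\cF_i$ the pairs $(Z_t,\xi_t)$ with $t\in\cT_i$ are independent, and $\ip{\theta}{Z_t}$ is a constant plus $\ip{g_\theta}{\xi_t}$.

\subsection{Uniform deviations}

For $t\in\cT_i$, let $\E_t$ denote integration over $\xi_t$ with $\cF_i$ and $\theta$ held fixed. Define
\begin{align*}
D_1&=\sup_{\theta,b}\Bigl\|\sum_{t\in\cT}\bigl(\one\{\ip{\theta}{Z_t}>b\}\xi_t-\E_t[\one\{\ip{\theta}{Z_t}>b\}\xi_t]\bigr)\Bigr\|,\\
D_2&=\sup_{\theta,\ I\text{ interval}}\Bigl|\sum_{t\in\cT}\bigl(\one\{\ip{\theta}{Z_t}\in I\}-\E_t\one\{\ip{\theta}{Z_t}\in I\}\bigr)\Bigr|,\qquad D_3=n\Cor(e).
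\end{align*}
Apply Proposition~\ref{prop:vc} to each class $\cT_i$, conditionally on $\cF_i$. Since $\sum_i|\cT_i|^{1/2}\le\sqrt{2kn}$, Minkowski's inequality gives $\|D_1\|_{L^\nu}\le C\sqrt{kn(d+\nu)}$. The same bound holds for $D_2$, because an interval is a difference of two half-lines, and closed half-lines are limits of open ones. It also holds for $D_3$, because
\[
D_3^2\le\sum_{j=-k}^{k-1}\ \sup_{v,b}\Bigl\|\sum_{t\in\cT}\one\{\ip{v}{e_t}>b\}u_{t+j}\Bigr\|^2
\]
and Proposition~\ref{prop:vc} applies to each of these $2k$ centered sums. Take $\nu=2+\log(1/\delta)$. By Markov's inequality, if $C_0$ is large enough, then $\max(D_1,D_2,D_3)\le n\epsilon$ with probability at least $1-3e^{-\nu}\ge1-\delta$.

\subsection{Final bound}

Work on this event, on which $\Cor(e)\le\epsilon$. A sigmoid satisfies
\[
\psi(x)=\int\one\{x>b\}\psi'(b)\,db,\qquad\psi'(x)=\int_0^1\one\{\psi'(x)>\lambda\}\,d\lambda.
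\]
Thus $\psi$ is an average of indicators of half-lines, and $\psi'$ is an average of indicators of intervals. Gaussian integration by parts and \eqref{eq:indep} give $\E_t[\psi(\ip{\theta}{Z_t})\xi_t]=\E_t[\psi'(\ip{\theta}{Z_t})]\,g_\theta$. With $\bar p=\frac1n\sum_t\E_t\psi'(\ip{\theta}{Z_t})$, we obtain
\[
\|PF(\theta)-\bar p\,g_\theta\|\le D_1/n\le\epsilon,\qquad|p(\theta)-\bar p|\le D_2/n\le\epsilon.
\]
This proves \eqref{eq:lem-a}. If $g_\theta\ne0$, the conditional density of $\ip{\theta}{Z_t}$ is at most $1/\|g_\theta\|$. Since $\int\psi'=1$, it follows that $\bar p\|g_\theta\|\le1$, which proves \eqref{eq:lem-b}.\qed

\section{Proof of Theorem~\ref{thm:main} and Corollaries~\ref{cor:iid} and~\ref{cor:fast}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:main}. The true $\Theta$ is feasible because $\Cor(e)\le\epsilon$.

Let $\Theta'$ be feasible, let $\alpha\in[2\epsilon,1]$, let $v$ be a unit vector, and let $\ell>s_\alpha(e(\Theta'))$. Put $\theta=(v,-\Theta'^\top v)/\ell$, so that
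\[
\ip{\theta}{Z_t}=\ip{v}{e_t(\Theta')}/\ell,\qquad g_\theta=L^\top(\Theta-\Theta')^\top v/\ell.
\]
Some interval $[b,b+1]$ contains $\ip{\theta}{Z_t}$ for at least $\alpha n$ indices. Take the sigmoid with $\psi'=\one_{[b,b+1]}$. Then $p(\theta)\ge\alpha$. Moreover $\|F(\theta)\|\le\Cor(e(\Theta'))\le\epsilon$, since $\psi$ is an average of indicators of half-lines. By \eqref{eq:lem-a}, $(\alpha-\epsilon)\|g_\theta\|\le2\epsilon$, and so $\|g_\theta\|\le4\epsilon/\alpha$. Maximizing over $v$, letting $\ell$ decrease to $s_\alpha(e(\Theta'))$ and minimizing over $\alpha$ gives \eqref{eq:weighted}.

Next we show that the minimum is attained. The objective is continuous: $s_\alpha$ is continuous and depends on $\alpha$ only through $\lceil\alpha n\rceil$, so $s$ is a minimum of finitely many continuous functions. The feasible set is closed. Indeed, after a slight increase of $b$, any set $\{t:\ip{v}{e_t(\Theta')}>b\}$ is cut out with no ties. It is then also cut out for all nearby $\Theta'$, so infeasibility is an open condition. Under Assumption~\ref{as:ctrb}, \eqref{eq:kappa} and \eqref{eq:weighted} show that every feasible $\Theta'$ with objective at most $s(e)$ satisfies $\|\Theta'-\Theta\|\le4\kappa\epsilon\,s(e)$. These points form a nonempty compact set. Hence a minimizer exists and satisfies \eqref{eq:main}.
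\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:iid} and~\ref{cor:fast}]
Apply Proposition~\ref{prop:vc} with $X_t=e_t$ and $\xi_t=1$. By Markov's inequality, with probability at least $1-\delta$, for all $v$ and all intervals $I$,
\begin{equation}\label{eq:noisevc}
\Bigl|\frac1n\#\{t\in\cT:\ip{v}{e_t}\in I\}-\Prob[\ip{v}{e_1}\in I]\Bigr|\le C\sqrt{\frac{d+\log(1/\delta)}{T}}.
\end{equation}
In Corollary~\ref{cor:iid} the right side is at most $\epsilon\le1/4$. Thus $s_{1/2}(e)\le\sigma$, and we apply \eqref{eq:main} with $\alpha=1/2$.

In Corollary~\ref{cor:fast} the right side is at most $1/(64d)$, because $\teps\le1$. So for each unit $v$, at most $n/(32d)$ of the values $|\ip{v}{e_t}|$ exceed $\tau$. The trimmed average is therefore at most
\[
\frac1n\sum_{t\in\cT}\min(\ip{v}{e_t}^2,\tau^2)=\int_0^{\tau^2}\frac1n\#\{t\in\cT:\ip{v}{e_t}^2>\lambda\}\,d\lambda.
\]
Applying \eqref{eq:noisevc} under the integral gives the claim.
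\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use a standard consequence of the Chevet--Gordon inequality and Gaussian concentration. If a matrix $X$ has $N$ independent $\mathcal N(0,\Sigma)$ rows, then with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:gordon}
\|X\|\le\sqrt{\tr\Sigma}+\|\Sigma\|^{1/2}\bigl(\sqrt N+\sqrt{2x}\bigr).
\end{equation}

\paragraph{The family}
Let $a=1-1/k$ and $D=d+\log(1/\delta)$. Let $R=c_1\sigma k^{-1}\sqrt{D/T}$, where $c_1\le1$ is a small constant. Then $Rk^{3/2}\le\sigma\epsilon\le1$. Split the state into blocks of sizes $1,1,d-2$, indexed by superscripts. For $\vartheta\in\R^{d-2}$ with $\|\vartheta\|\le R$, consider
\[
z^1_t=az^1_{t-1}+u^1_t,\qquad z^2_t=az^2_{t-1}+z^1_{t-1}+u^2_t,\qquad z^3_t=\vartheta z^2_{t-1}+u^3_t+w_t.
\]
The noise is $e_t=(0,0,w_t)$, where $w_t=aw_{t-1}+\sigma\sqrt{1-a^2}\,\zeta_t$ is stationary and the $\zeta_t$ are i.i.d.\ standard Gaussian. The spectral radius is $a<1$. For $k=1$ the noise is i.i.d., $\cC_1=I$ and $\|\Theta\|=1$, which gives the last claim of the theorem.

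\paragraph{The spread of the noise}
The rows of $[w_t]_{t\in\cT}$ are independent. Their covariance has trace $\sigma^2n$ and norm at most $\sigma^2(1+a)/(1-a)\le2k\sigma^2$. By \eqref{eq:gordon} and $\epsilon\le1/4$, this matrix has norm at most $2\sigma\sqrt n$ with probability at least $1-\delta$. Then $s_{1/2}(e)\le8\sigma$ by Chebyshev's inequality. Cutting an interval into $\lfloor1/(2\alpha)\rfloor$ equal pieces gives $s_\alpha(e)\le4\alpha s_{1/2}(e)\le32\alpha\sigma$ for all $\alpha\le1/2$.

\paragraph{A short round trip}
We find a state $x$ with $x^2=1$, not depending on $\vartheta$, and a round trip $g$ with $Lg=x$ and $\|g\|\le Ck^{-3/2}$. For $k=1$, take $x=(0,1,0)$ and $g=(x,-\Theta x)$.

For $k\ge2$, let $b_j=\sin^2\bigl(\pi(j-1)/(2k-2)\bigr)$ for $1\le j\le2k-1$, and $b_j=0$ otherwise. For $j=1,\dots,2k$ set
\[
g^1_j=b_{j+1}-2ab_j+a^2b_{j-1},\qquad g^2_j=0,\qquad g^3_j=-\vartheta b_{k-1}\one\{j=k\}.
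\]
The noiseless response has $z^1_j=b_{j+1}-ab_j$ and $z^2_j=b_j$, and $z^3_j=0$ for $j\in\{k,2k\}$. So $g$ is a round trip with halfway point $x=(b_{k+1}-a,1,0)$. Since
\[
g^1_j=(b_{j+1}-2b_j+b_{j-1})+2(b_j-b_{j-1})/k+b_{j-1}/k^2,
\]
we have $|g^1_j|\le Ck^{-2}$. Together with $\|\vartheta\|\le k^{-3/2}$, this gives $\|g\|\le Ck^{-3/2}$.

The third block of $\Theta x$ is $\vartheta$. Hence the third block $\check\vartheta$ of $\check\Theta x$ is an estimator with
\begin{equation}\label{eq:reduce}
\|\check\vartheta-\vartheta\|\le Ck^{-3/2}\|(\check\Theta-\Theta)L\|.
\end{equation}

\paragraph{Testing}
Let $\Prob_\vartheta$ be the law of the data. Given the inputs, $\vartheta$ only shifts the mean of the Gaussian sequence $z^3$. We have $1-a^2\ge1/k$, and $z^2_t-az^2_{t-1}=z^1_{t-1}+u^2_t$ has variance at most $2k$. Therefore
\[
\KL(\Prob_\vartheta\,\|\,\Prob_{\vartheta'})=\frac{\|\vartheta-\vartheta'\|^2}{2\sigma^2(1-a^2)}\sum_{t=1}^{T-1}\E\bigl[(z^2_t-az^2_{t-1})^2\bigr]\le\frac{4R^2k^2T}{\sigma^2}=4c_1^2D.
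\]
By a volume argument, the ball of radius $R$ contains $N\ge2^{d-2}$ points $\vartheta_i$ at mutual distance at least $R/2$. The events $E_i=\{\|\check\vartheta-\vartheta_i\|<R/4\}$ are disjoint. Suppose that $\Prob_{\vartheta_i}[E_i]\ge1-2\delta$ for all $i$. Then some $i\ne1$ has $\Prob_{\vartheta_1}[E_i]\le2\delta/(N-1)$, and the data processing inequality gives
\[
\KL(\Prob_{\vartheta_i}\,\|\,\Prob_{\vartheta_1})\ge(1-2\delta)\log\frac{N-1}{2\delta}-\log2\ge cD.
\]
This is a contradiction if $c_1$ is small. So for some $i$ we have $\|\check\vartheta-\vartheta_i\|\ge R/4$ with probability more than $2\delta$. On that event, \eqref{eq:reduce} gives $\|(\check\Theta-\Theta)L\|\ge c\sigma\epsilon$. Intersecting with the event that bounds the spread finishes the proof.\qed

\section{Proof of Theorem~\ref{thm:fast}}\label{app:fast}

Lemma~\ref{lem:main} will show that any candidate with a small objective in Step~3 is accurate. It remains to show that the true $\Theta$ has a small objective. For this we need all of $F(\theta)/p(\theta)$, and not only its round-trip component, to be nearly linear in $J\theta$. That is the content of Lemma~\ref{lem:buss}. Throughout, $\psi'(x)=\max(4-|x|,0)/16$.

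\subsection{Two auxiliary results}

The first is a form of the reweighting argument of \citet{cohen15}.

\begin{prop}\label{prop:weights}
Let $M_1,\dots,M_N\in\R^{D\times D}$ be positive semidefinite, let $\eta>0$, and let $\varrho\ge0$. There are weights $a_j\in[0,1]$, at most $2D/\eta$ of which differ from $1$, such that $a_jM_j\preceq\eta S$ for all $j$, where $S=\varrho^2I+\sum_ja_jM_j$.

If $\varrho>0$, they are found by starting from $a_j=1$ and repeatedly halving some $a_j$ with $\ell_j:=a_j\tr(S^{-1}M_j)>\eta$. Weight $j$ is halved at most $1+\log_2(1+\tr M_j/(\eta\varrho^2))$ times.
\end{prop}

\begin{proof}
Let $\varrho>0$. The number of halvings follows from $\ell_j\le a_j\tr M_j/\varrho^2$. At termination $\ell_j\le\eta$, which implies $a_jM_j\preceq\eta S$. The matrix $S$ only decreases. So halving $a_j$ leaves $\ell_j>\eta/2$ and does not decrease any other $\ell_i$. Every index that was ever halved thus ends with $\ell_j>\eta/2$. Since $\sum_j\ell_j\le D$, there are at most $2D/\eta$ of them. For $\varrho=0$, take a limit of the weights along a sequence $\varrho\downarrow0$.
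\end{proof}

The second follows from the finite-dimensional form of the formula of \citet{ramer74}.

\begin{prop}\label{prop:div}
Let $V:\R^N\to\R^N$ be continuously differentiable with Jacobian $\nabla V$, and let $\lambda\ge0$. Suppose that $\|V\|\le a$, $\|\nabla V\|_F\le b$ and $\lambda\|\nabla V\|\le1/2$ everywhere. For a standard Gaussian vector $X$,
\[
\E\exp\bigl(\lambda[\ip{V(X)}{X}-\tr\nabla V(X)]\bigr)\le\exp\bigl(\lambda^2(a^2/2+b^2)\bigr).
\]
\end{prop}

\begin{proof}
Since $\lambda V$ is a contraction, $x\mapsto x-\lambda V(x)$ is a diffeomorphism. Changing variables in the Gaussian integral gives
\[
1=\E\Bigl[\det\bigl(I-\lambda\nabla V(X)\bigr)\exp\bigl(\lambda\ip{V(X)}{X}-\lambda^2\|V(X)\|^2/2\bigr)\Bigr].
\]
If $\|M\|\le1/2$, then $|\tr M^j|\le2^{2-j}\|M\|_F^2$ for $j\ge2$. Hence $\log\det(I-M)=-\sum_{j\ge1}\tr M^j/j\ge-\tr M-\|M\|_F^2$. Substituting $M=\lambda\nabla V(X)$ proves the claim.
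\end{proof}

\subsection{A uniform Bussgang identity}

\begin{lem}\label{lem:buss}
Let $x=C_2(d\log T+\log(1/\delta))$ with $C_2$ sufficiently large, and suppose that $x\le T$ and Assumption~\ref{as:input} holds. There is a deterministic $H\in\R^{d\times2km}$ such that, with probability at least $1-\delta$, every $\theta$ with $p(\theta)\ge1/16$ satisfies
\[
\|F(\theta)-p(\theta)H^\top J\theta\|\le C\sqrt{kdx/T}.
\]
\end{lem}

\begin{proof}
\emph{Step 1: reduction to a circulant filter.}
For a sequence $(f_t)_{t=1}^T$ and a $T$th root of unity $\omega$, let $\hat f(\omega)=T^{-1/2}\sum_tf_t\omega^{-t}$. With $y_t=z_{t-1}$, the system \eqref{eq:sys} becomes
\begin{equation}\label{eq:dft}
(\omega I-\Theta)\hat y(\omega)=\Psi\hat u(\omega)+\hat e(\omega)+T^{-1/2}(z_0-z_T).
\end{equation}
Let $G(\omega)=(\omega I-\Theta)^{-1}\Psi$ if $\omega$ is not an eigenvalue of $\Theta$, and $G(\omega)=0$ otherwise.

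Set $\eta=10^{-5}/x$. Apply Proposition~\ref{prop:weights} with $\varrho=0$ to the matrices $\operatorname{Re}(G(\omega)G(\omega)^*)$ with $\operatorname{Im}\omega\ge0$, and put $a_{\bar\omega}=a_\omega$. Then $a_\omega=1$ outside a conjugation-invariant set $\Omega_0$ of at most $4d/\eta$ frequencies. For all $\phi\in\R^d$ and all $\omega$,
\begin{equation}\label{eq:flat}
a_\omega\|\phi^\top G(\omega)\|^2\le\eta\sum_{\omega'}a_{\omega'}\|\phi^\top G(\omega')\|^2.
\end{equation}
Let $K_\phi:(\R^m)^T\to\R^T$ be the real circulant map that multiplies frequency $\omega$ by $\sqrt{a_\omega}\,\phi^\top G(\omega)$. All its rows have the same Euclidean norm, which we call $\rho(K_\phi)$. By \eqref{eq:flat},
\begin{equation}\label{eq:Knorm}
\|K_\phi\|_F^2=T\rho(K_\phi)^2,\qquad\|K_\phi\|^2\le\eta T\rho(K_\phi)^2.
\end{equation}
Let $h_j(K_\phi)\in\R^m$ be the coefficient of the input at time $t+j$ in the output at time $t$. It does not depend on $t$, and it is linear in $\phi$. Define $H$ by $H^\top\phi=(h_{-k}(K_\phi),\dots,h_{k-1}(K_\phi))$.

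Let $u'$ and $u''$ be independent standard Gaussian sequences. The real sequence with transform $\sqrt{a_\omega}\,\hat u'(\omega)+\sqrt{1-a_\omega}\,\hat u''(\omega)$ is again standard Gaussian, so we may take it to be $u$. Given $\theta$, let $\phi=J\theta$ and define $f$ by
\begin{equation}\label{eq:decomp}
\ip{\theta}{Z_t}=(K_\phi u')_t+f_t,\qquad t=1,\dots,T.
\end{equation}
By \eqref{eq:split}, \eqref{eq:dft} and Cramer's rule, at every $\omega$ that is not an eigenvalue of $\Theta$,
\[
\hat f(\omega)=\theta^{(1)\top}\hat e(\omega)+\phi^\top(\omega I-\Theta)^{-1}\bigl(\sqrt{1-a_\omega}\,\Psi\hat u''(\omega)+\hat e(\omega)\bigr)+\frac{\pi(\omega)}{\det(\omega I-\Theta)},
\]
where $\pi$ is a polynomial of degree less than $d$. Each of the three terms ranges over a space of dimension at most $d$, and at most $d$ frequencies are eigenvalues. Hence $f$ lies in a subspace $\cV\subset\R^T$ of dimension at most $4d$ that is determined by $u''$. The polynomial $\pi$ depends on $u'$ through $z_T$, but $\cV$ does not. In Steps~2 and~3 we condition on $u''$.

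\emph{Step 2: a fixed filter and a fixed shift.}
For $K=K_\phi$, $f\in\R^T$ and $-k\le j<k$, define
\[
p(K,f)=\frac1n\sum_{t\in\cT}\psi'\bigl((Ku')_t+f_t\bigr),\qquad
\Delta_j(K,f)=\frac1n\sum_{t\in\cT}\psi\bigl((Ku')_t+f_t\bigr)u'_{t+j}-p(K,f)h_j(K).
\]
Fix a pair $(K,f)$ with $\rho(K)\le33$.

The function $\psi'$ is $1/16$-Lipschitz. By \eqref{eq:Knorm} and $n\ge T/2$, the quantity $p(K,f)$ is a $3\sqrt\eta$-Lipschitz function of $u'$. Its mean is at most $1/(\sqrt{2\pi}\rho(K))$, the maximum of the density of $(Ku')_t$. Since $3\sqrt{2\eta x}\le1/64$, Gaussian concentration shows that, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:smallp}
p(K,f)\le1/32\qquad\text{if }\rho(K)\ge32.
\end{equation}
Next fix $j$ and a unit vector $g\in\R^m$. Let $V(u')\in(\R^m)^T$ have the block $\psi((Ku')_t+f_t)g$ at position $t+j$ for each $t\in\cT$, and zeros elsewhere. Then
\[
\ip{V}{u'}-\tr\nabla V=n\ip{g}{\Delta_j(K,f)},\quad\|V\|\le\sqrt T,\quad\|\nabla V\|_F\le33\sqrt T,\quad\|\nabla V\|\le33\sqrt{\eta T}.
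\]
Proposition~\ref{prop:div} applies with $\lambda=\sqrt{x/T}$, because $33\sqrt{\eta x}\le1/2$. By Markov's inequality, $\ip{g}{\Delta_j(K,f)}\le C\sqrt{x/T}$ with probability at least $1-e^{-x}$. Take a union bound over $j$ and over a $1/2$-net of vectors $g$. With probability at least $1-2k5^me^{-x}$,
\begin{equation}\label{eq:smallD}
\max_j\|\Delta_j(K,f)\|\le C\sqrt{x/T}.
\end{equation}

\emph{Step 3: all filters and shifts.}
Since $m\le x\le T$, we have $\|u'\|\le3T$ with probability at least $1-e^{-x}$. On this event $|(Ku')_t|\le99T$ whenever $\rho(K)\le33$. Clipping each $f_t$ to $[-103T,103T]$ then changes neither $p$ nor $\Delta_j$, because $\psi$ is constant on each side of $[-4,4]$. After clipping, round each $f_t$ down to a multiple of $1/T$. The result is determined by which of at most $207T^3$ affine inequalities $f$ satisfies. As $f$ ranges over $\cV$, it therefore takes at most $(1+207T^3)^{4d}$ values, and this set of values does not depend on $u'$.

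The ball $\{K_\phi:\rho(K_\phi)\le33\}$ has dimension at most $d$. So it contains a $T^{-2}$-net for the norm $\rho$ with at most $(CT^2)^d$ points. Moving $K$ to the net and rounding $f$ changes each argument of $\psi$ by at most $4/T$. This changes $p$ by at most $1/(4T)$ and $\Delta_j$ by at most $C/\sqrt T$.

There are at most $T^{Cd}$ discretized pairs. If $C_2$ is large, a union bound shows that with probability at least $1-\delta/2$ we have $\|u'\|\le3T$ and both \eqref{eq:smallp} and \eqref{eq:smallD} hold for all of them. Then \eqref{eq:smallD} holds, with a larger constant, for all $f\in\cV$ and all $K=K_\phi$ with $\rho(K)\le33$. Moreover, since $T\ge16$, we have $p(K,f)<1/16$ whenever $\rho(K)=33$.

If $\rho(K)>33$, multiply $(K,f)$ by $33/\rho(K)$. This keeps $f$ in $\cV$, and it does not decrease $p$, since $\psi'$ is a nonincreasing function of the absolute value of its argument. So $p(K,f)<1/16$ in this case too. In view of \eqref{eq:decomp}, every $\theta$ with $p(\theta)\ge1/16$ has $\rho(K_{J\theta})<33$, and its pair satisfies \eqref{eq:smallD}.

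\emph{Step 4: replacing $u'$ by $u$.}
View $u$ and $u'$ as $m\times T$ matrices. Their transforms agree outside $\Omega_0$. Hence $u-u'=uQ-u'Q$, where $Q$ is the real orthogonal projector of rank $|\Omega_0|\le Cdx$ onto those frequencies. By \eqref{eq:gordon}, $\|u-u'\|\le C\sqrt{dx}$ in operator norm with probability at least $1-2e^{-x}\ge1-\delta/2$. Since $0\le\psi\le1$, for all $\theta$ and $j$ we then have
\[
\Bigl\|\frac1n\sum_{t\in\cT}\psi(\ip{\theta}{Z_t})(u_{t+j}-u'_{t+j})\Bigr\|\le\frac{\|u-u'\|}{\sqrt n}\le C\sqrt{dx/T}.
\]
Adding this to \eqref{eq:smallD} and summing the squares over the $2k$ values of $j$ proves the lemma.
\end{proof}

\subsection{Final bound}

\paragraph{Whitening}
Step~1 of the procedure is Proposition~\ref{prop:weights} with $M_t=Z_tZ_t^\top/n$, $D=2d$ and $\eta=16d/n$. This bounds the number of halvings. The other steps are a matrix factorization, finite sums and a least-squares problem, so the running time is as claimed.

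At most $n/4$ weights differ from $1$. Since $\theta_i^\top S\theta_i=1$, at most $n/4$ of the other indices have $|\ip{\theta_i}{Z_t}|>2$. On $[-2,2]$ we have $\psi'\ge1/8$. Hence $p(\theta_i)\ge1/16$ for all $i$.

\paragraph{Correlation}
If $C_1$ is large, then $\teps\le1$ implies $\epsilon\le1/32$ and $x\le T$. Work on the events of Lemmas~\ref{lem:main} and~\ref{lem:buss}. Both are uniform in $\theta$, so they apply to the data-dependent $\theta_i$. By \eqref{eq:lem-b}, $\|g_{\theta_i}\|\le32$. By \eqref{eq:lem-a}, $\|PF(\theta_i)/p(\theta_i)-g_{\theta_i}\|\le C\epsilon$. Summing squared errors over the $2d$ rows, and doing the same with Lemma~\ref{lem:buss}, we obtain for large $C_1$
\begin{equation}\label{eq:two}
\|\widehat HP-WJ^\top L\|\le\teps,\qquad\|\widehat H-WJ^\top H\|\le\teps.
\end{equation}

\paragraph{Least squares}
Let $M(\Theta')=[I\ \ {-\Theta'}]W^{-1}$ and $N(\Theta')=M(\Theta')[\widehat H\ \ \teps I]$. Note that $M(\Theta')WJ^\top=\Theta-\Theta'$. The first bound in \eqref{eq:two} gives
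\[
\|(\widetilde\Theta-\Theta)L\|\le\|M(\widetilde\Theta)\widehat H\|+\teps\|M(\widetilde\Theta)\|\le2\|N(\widetilde\Theta)\|.
\]
The least-squares residual $N(\widetilde\Theta)$ equals $N(\Theta)$ times an orthogonal projector, so $\|N(\widetilde\Theta)\|\le\|N(\Theta)\|$. Since $M(\Theta)WJ^\top=0$, the second bound in \eqref{eq:two} gives $\|N(\Theta)\|\le2\teps\|M(\Theta)\|$. Therefore
\begin{equation}\label{eq:ls}
\|(\widetilde\Theta-\Theta)L\|\le4\teps\,\|M(\Theta)\|.
\end{equation}

\paragraph{The noise level}
For a unit vector $v$, let $\theta=(v,-\Theta^\top v)$. Then $\ip{\theta}{Z_t}=\ip{v}{e_t}$, and
\[
\|M(\Theta)^\top v\|^2=\theta^\top S\theta=\varrho^2\|\theta\|^2+\frac1n\sum_{t\in\cT}a_t\ip{v}{e_t}^2.
\]
By Proposition~\ref{prop:weights}, each term $a_t\ip{v}{e_t}^2/n$ is at most $(16d/n)\,\theta^\top S\theta$. The $\lfloor n/(32d)\rfloor$ indices omitted in the definition of $\bar s(e)$ thus contribute at most $\theta^\top S\theta/2$. The others contribute at most $\bar s(e)^2$. It follows that $\|M(\Theta)\|^2\le2\bar s(e)^2+2\varrho^2(1+\|\Theta\|^2)$. Substituting into \eqref{eq:ls} gives the weighted bound, and \eqref{eq:kappa} gives the unweighted one.\qed

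\end{document}
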